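# A deterministic deflation method to compute many eigenpairs of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic complex tensor of order $d+1\ge3$ and dimension $n\ge2$ has exponentially many eigenvectors. For a tensor whose eigenvectors are all simple, and any $k$ up to their number, we approximate $k$ distinct complex eigenvectors to accuracy $\varepsilon$ deterministically. The number of bit operations is polynomial in the number of coefficients, in $k$, in $\log(1/\varepsilon)$ and in the *logarithm* of the condition number. For every tensor with rational entries, however ill-posed, a second deterministic algorithm finds one tensor within distance $\varepsilon$ together with $\binom{n+d-2}{d-1}$ of its eigenpairs, in time polynomial in the input length and $\log(1/\varepsilon)$. Within the same time bound we find a complex singular vector tuple with residual $\varepsilon$. The main tool is a polynomial-time version of the maximum modulus principle on affine algebraic curves.

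## 1 Introduction

Fix $n,d\ge2$. Let $\mathcal H^n$ be the space of maps $f:\mathbb C^n\to\mathbb C^n$ whose components are forms of degree $d$, and put $N=\dim\mathcal H^n$. Contracting a tensor of order $d+1$ in all modes but one gives such a map. Symmetric tensors give the gradients of forms of degree $d+1$, and we call those $f$ *symmetric*.

Following [1], we fix an integer $0\le\ell\le d$ and put $g(x)=(x_1^\ell,\dots,x_n^\ell)$. We call $(v,\lambda)$ an *eigenpair* of $f$ if $v\ne0$ and
$$G_f(v,\lambda):=f(v)-\lambda g(v)=0 .$$
Eigenvectors are regarded as points of projective space. The case $\ell=1$ is the usual equation $f(v)=\lambda v$, and $\ell=d$ is the version used for hypergraphs. The case $\ell=0$, $f_n=0$ is an arbitrary system of $n-1$ forms of degree $d$.

An eigenpair is *simple* if the derivative of $G_f$ has rank $n$ there. Let $\Sigma$ be the set of $f$ having an eigenpair that is not simple. Every $f\notin\Sigma$ has exactly
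$$\mathcal D=\sum_{i=0}^{n-1}d^i\ell^{\,n-1-i}$$
eigenvectors. For $\|f\|\le1$ in the Bombieri–Weyl norm we put $\operatorname{cond}(f)=1/\operatorname{dist}(f,\Sigma)$.

Demmel [11] asked for an eigenvalue algorithm that is stable, globally convergent and fast. For matrices, Armentano et al. [3] compute all eigenpairs in average and smoothed polynomial time. Banks et al. [4] diagonalize every matrix with backward error $\varepsilon$ by a randomized algorithm whose cost is polylogarithmic in $1/\varepsilon$. Deterministic regularization of matrices is studied in [10].

Breiding [6] took up Demmel's problem for tensors. His randomized homotopy finds one eigenpair ($\ell=1$) of a random $f\in\mathcal H^n$ with $O(n^3+dn^{5/2}N^2)$ arithmetic operations on average. This gives no bound for a particular tensor. It also gives none for symmetric tensors, which motivate [6] but form a set of measure zero. Homotopy solvers such as [9] aim at all $\mathcal D$ eigenpairs, and general worst-case methods [18] take time $d^{O(n)}$.

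Since $\mathcal D$ is exponential in $n$, the natural goal is to obtain $k$ eigenpairs at a cost polynomial in $k$. Our main result achieves this. Throughout, time is counted in bit operations, *rational* means in $\mathbb Q(i)$, and $0<\varepsilon\le\frac12$.

**Theorem 1.1.** *There is a deterministic algorithm with the following property. Given $f\in\mathcal H^n\setminus\Sigma$ with $\|f\|\le1$, an integer $1\le k\le\mathcal D$ and $\varepsilon$, it approximates $k$ distinct eigenvectors of $f$ to within $\varepsilon$. Its running time is polynomial in*
$$N,\quad k,\quad \log(1/\varepsilon),\quad \log\operatorname{cond}(f).$$
*The algorithm does not need to know $\operatorname{cond}(f)$. Whenever it halts, even on some $f\in\Sigma$, its output approximates $k$ distinct simple eigenvectors.*

If we ask for small backward error instead, the condition number disappears for a large range of $k$.

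**Theorem 1.2.** *Put $k_0=\binom{n+d-2}{d-1}$. Given any rational $f\in\mathcal H^n$ with $\|f\|\le1$, one can compute deterministically, in time polynomial in the length of $f$ and $\log(1/\varepsilon)$:*

1. *a rational $f'$ with $\|f'-f\|\le\varepsilon$ and $k_0$ exact eigenpairs $(v_j,\lambda_j)$ of $f'$, such that the tensors $v_j^{\otimes(d-1)}$ form a basis of $\operatorname{Sym}^{d-1}\mathbb C^n$;*
2. *if $f$ is symmetric, a symmetric rational $f'$ with $\|f'-f\|\le\varepsilon$ and one exact eigenpair of $f'$.*

For tensors of order three, part (1) gives a basis of eigenvectors, as diagonalization does for matrices.

Only the logarithm of the condition number enters Theorem 1.1, so crude probability estimates suffice to treat random input. Part (2) below borrows from [4] the idea of perturbing the input at random.

**Corollary 1.3.** *Let $L=\mathcal H^n$, or let $\ell=1$ and let $L$ be the space of symmetric maps. Let $1\le k\le\mathcal D$.*

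1. *Suppose $f$ has a density bounded by $\beta\ge2$ on the unit ball of $L$. Then the expected running time in Theorem 1.1 is polynomial in $N$, $k$, $\log(1/\varepsilon)$ and $\log\beta$. For the uniform distribution on the unit sphere of $L$ it is polynomial in $N$, $k$ and $\log(1/\varepsilon)$.*
2. *For every rational $f\in L$ with $\|f\|\le\frac12$, a Las Vegas algorithm finds $f'\in L$ with $\|f'-f\|\le\varepsilon$ and $\varepsilon$-approximations of $k$ distinct simple eigenvectors of $f'$. Its expected running time is polynomial in the length of $f$, in $k$ and in $\log(1/\varepsilon)$.*

The method also applies to the singular vector tuples of [13].

**Theorem 1.4.** *Let $p\ge3$, and let $A$ be a multilinear form on $\mathbb C^{n_1}\times\dots\times\mathbb C^{n_p}$ with rational entries and Frobenius norm at most $1$. In deterministic time polynomial in the length of $A$ and $\log(1/\varepsilon)$ one can compute nonzero vectors whose normalizations $u_1,\dots,u_p$ satisfy*
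$$\|A(u_1,\dots,u_{i-1},\,\cdot\,,u_{i+1},\dots,u_p)-\lambda_iu_i\|\le\varepsilon\qquad(1\le i\le p)$$
*for some $\lambda_i\in\mathbb C$.*

We know of no published algorithm with these bounds, even for $\ell=0$. The solutions of Smale's 17th problem [5, 16] find one zero of a random system. The smoothed analysis in [8] is polynomial in the inverse of the noise level, whereas Corollary 1.3 is polynomial in its logarithm. The worst-case problem for square homogeneous systems is recorded as open in [2].

The results have limits. The eigenvectors are complex, and we cannot prescribe which ones are found, so there is no conflict with the hardness results of [14]. The working precision is a polynomial number of bits, and the exponents are large. For $k>k_0$ we remove the condition number only with randomization.

### 1.1 Why we do not follow a homotopy path

The step length in [6] shrinks polynomially with the condition number, which is too costly for our purpose. We work instead on the affine curve $\{G_f=c\}\subset\mathbb C^{n+1}$ through an arbitrary starting point. Far out on this curve, the fixed residual $c$ is negligible relative to $\|x\|^d$, unless only $\lambda$ has become large. That exception corresponds to the trivial solution which [6] has to avoid. Following such curves in real time is the idea of the global Newton method [15].

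For any polynomial $h$, the maximum principle gives distant points of the curve at which $|h|$ is at least its initial value. We show how to find such a point, up to a factor $2$ and a small residual, in polynomial time. It then suffices to choose $h$ so that it tends to zero along the unwanted ends of the curve. We construct $h$ by counting parameters, as in the Thue–Siegel method. Classical deflation [7] modifies the equations, whereas here only $h$ changes.

To move along the curve we use the flow of a polynomial vector field in complex time. The time needed can be exponentially long, so general bounds for polynomial differential equations [17] do not suffice. We use the first integrals of the flow to compute its exit time from a ball. We then move to points with smaller exit time, a device akin to Zalcman's rescaling argument [19].

### 1.2 Organization

Section 2 fixes notation, and Section 3 describes the local geometry of eigenpairs. Section 4 states the algorithmic maximum principle and derives the results above from it. Sections 5 and 6 prove that principle. Section 7 proves a volume estimate.

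## 2 Preliminaries and Notation

We write $\langle x,y\rangle=x^T\bar y$, and $d_{\mathbb P}$ for the angle between complex lines. The open disc of radius $\rho$ about $0$ is $\mathbb D_\rho$. The Bombieri–Weyl norm satisfies $\|f(x)\|\le\|f\|\|x\|^d$. Tensors are given by all their coefficients. An input that is not rational is accessed through rational approximations of any requested precision.

The letter $C$ denotes a number that depends only on $n$ and $d$ and satisfies $2\le C\le2^{N^{O(1)}}$. Its value may change between occurrences, while $C_0$ and $C_1$ are fixed numbers of this kind. They all come from bounding explicit polynomials and their derivatives on balls, so the algorithms can use explicit values for them.

Let $q$ map $\mathbb D_\rho$ holomorphically into the open ball of radius $R$ in $\mathbb C^m$, with $\|q(0)\|\le aR$. The Schwarz–Pick lemma, applied to $\langle q,u\rangle/R$ for unit vectors $u$, gives for $\theta<1$
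$$\|q(\tau)\|\le R\,\frac{a+\theta}{1+a\theta}\le R\Big(1-\frac{(1-a)(1-\theta)}2\Big)\qquad(|\tau|\le\theta\rho).\tag{2.1}$$

We use the following theorem only when $k$ is exponentially large.

**Theorem 2.1** (Renegar [18]). *Let a polynomial of degree $e\ge2$ in $m$ real variables have integer coefficients of at most $b$ bits. Let $Z$ be its zero set in the ball of radius $2^b$. In time $e^{O(m)}b^{O(1)}$ one can list rational points so that every connected component of $Z$ is within $2^{-b}$ of a listed point.*

## 3 Geometry of the eigenpair problem

The set $\Sigma$ is a closed cone containing $0$. A generic $f$ has $\mathcal D$ eigenvectors, by [1, Theorem 2.2] for $\ell\ge1$ and by Bézout's theorem for $\ell=0$. The count is locally constant outside $\Sigma$, by the implicit function theorem and compactness of projective space. Hence it equals $\mathcal D$ for all $f\notin\Sigma$.

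A *normalized pair* is a pair $(w,\xi)$ together with an index $i$ such that $w_i=1$ and $\|w\|_\infty\le2$. Let $J$ be the derivative of $G_f$ at $(w,\xi)$ with the $i$-th column deleted. Write $\sigma$ for the least singular value of $J$, and put $\operatorname{res}=\|G_f(w,\xi)\|$. At an eigenpair, Euler's identity expresses the deleted column through the others. So a normalized eigenpair is simple if and only if $\sigma>0$.

**Lemma 3.1.** *There is $C_0$ such that the following holds for $\|f\|\le2$, for $0<\gamma\le1$, and for every normalized pair with $\operatorname{res}\le1$.*

1. *We have $\operatorname{dist}(f,\Sigma)\le C_0(\operatorname{res}+\sigma)$.*
2. *If $\sigma\ge\gamma$ and $\operatorname{res}\le(\gamma/C_0)^2$, then $f$ has a simple eigenvector $v$ with $d_{\mathbb P}(v,w)\le C_0\operatorname{res}/\gamma$. For all $x\ne0$ and all $\lambda$,*
$$d_{\mathbb P}(x,v)\le\frac\gamma{C_0}\quad\Longrightarrow\quad d_{\mathbb P}(x,v)\le\frac{C_0}\gamma\,\frac{\|G_f(x,\lambda)\|}{\|x\|^d}.\tag{3.1}$$
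*If $(w,\xi)$ is rational, $v$ can be computed to $b$ bits in time polynomial in $N$, $b$, $\log(1/\gamma)$ and the length of $(w,\xi)$.*

*Proof.* Since $\|g(w)\|\ge1$, we have $|\xi|\le C$ and $\|J\|\le C$.

(1) As $0\in\Sigma$, we may assume $\sigma\le\frac14$. Take a unit vector $(u,\alpha)$ with $u_i=0$ and $\|J(u,\alpha)\|=\sigma$. Then $|\alpha|\le\sigma+C\|u\|$, so $\|u\|\ge1/C$. The map
$$f(X)-X_i^d\,G_f(w,\xi)-X_i^{d-1}\,\frac{\langle X-X_iw,u\rangle}{\|u\|^2}\,J(u,\alpha)$$
has the eigenpair $(w,\xi)$, and its matrix $J$ annihilates $(u,\alpha)$. So it lies in $\Sigma$, within $C(\operatorname{res}+\sigma)$ of $f$.

(2) We work in the chart $x_i=1$. Let $C'\ge1$ be a Lipschitz constant of $DG_f$ on the unit ball about $(w,\xi)$; we can take $C'\le C$. Let $U$ be the closed ball of radius $\gamma/(2C')$ about that point. For $C_0$ large, $z\mapsto z-J^{-1}G_f(z)$ maps $U$ to itself and contracts by a factor $\frac12$. Its fixed point $(v,\lambda_v)$ is a simple eigenpair within $2\operatorname{res}/\gamma$ of $(w,\xi)$. Iterating the contraction with rounding computes it in the stated time. Moreover,
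$$\|G_f(z)\|\ge\tfrac\gamma2\|z-(v,\lambda_v)\|\qquad(z\in U).\tag{3.2}$$

Assertion (3.1) is invariant under $(x,\lambda)\mapsto(tx,t^{d-\ell}\lambda)$. So we may assume that $x_i=1$, and that $\lambda$ minimizes $\|G_f(x,\lambda)\|$. Then $\|x-v\|$ and $d_{\mathbb P}(x,v)$ agree up to a factor $C$, and
$$|\lambda-\lambda_v|\le\|G_f(x,\lambda)-G_f(x,\lambda_v)\|\le2\|G_f(x,\lambda_v)\|\le C\|x-v\|.$$
For $C_0$ large this puts $(x,\lambda)$ in $U$. Now (3.2) and $\|x\|^d\le C$ give (3.1). ∎

By (3.1), no other eigenvector lies within $\gamma/C_0$ of $v$. The next estimate is proved in Section 7.

**Proposition 3.2.** *For $L$ as in Corollary 1.3 and $0<t\le1$, the set of $f\in L$ with $\|f\|\le1$ and $\operatorname{dist}(f,\Sigma)\le t$ has volume at most $C\sqrt t$ in $L$.*

## 4 The deflation method

### 4.1 The algorithm Escape

Let $m\ge2$. Let $F:\mathbb C^m\to\mathbb C^{m-1}$ and $h:\mathbb C^m\to\mathbb C$ be polynomial maps with rational coefficients, and let $z_0$ be a rational point. We say that these data have *size at most $s$* if:

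- $m$ and all degrees are at most $s$;
- all coefficients, and the coordinates of $z_0$, have modulus at most $2^s$ and a common denominator at most $2^s$.

The maps need only be given by subroutines for exact evaluation.

**Theorem 4.1** (Algorithmic maximum principle). *Let $F,h,z_0$ have size at most $s$, with $h(z_0)\ne0$. Let $R$ be a positive integer with $2\|z_0\|\le R\le2^s$. A deterministic algorithm, Escape, uses $s^{O(1)}$ bit operations and evaluations to find a rational point $z$ with*
$$\tfrac12R\le\|z\|\le R,\qquad\|F(z)-F(z_0)\|\le2^{-s},\qquad|h(z)|\ge\tfrac12|h(z_0)|.$$

The proof is postponed to Sections 5 and 6. For tensors we use the theorem in the following form. It is essential that $C_1$ does not depend on the bit length of $h$.

**Proposition 4.2.** *There is $C_1$ with the following property. Let $\|f\|\le2$ and let $R\ge C_1$ be an integer. Let $h$ be a rational form in $n$ variables of degree $1\le e\le nd$, given by its nonzero terms, whose largest coefficient has modulus $1$. In time polynomial in $N$, $\log R$ and the length of $h$, one can find a rational pair $(x,\lambda)$ of length $N^{O(1)}\log R$ with*
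$$\|x\|^d\ge R/C_1,\qquad\|x\|\le2R,\qquad\|G_f(x,\lambda)\|\le C_1,\qquad|h(x)|\ge1/C_1.$$

*Proof.* We first find a starting point. Substitute values from $\{0,\dots,e\}$ for the variables of $h$ one at a time, each time maximizing the largest modulus of a remaining coefficient. By Lagrange interpolation, each substitution loses a factor of at most $(e+1)2^e$. This gives $x_0$ with $\|x_0\|\le C$ and $|h(x_0)|\ge1/C$.

Round $f$ to $\tilde f$ with error at most $R^{-d}$. Apply Theorem 4.1 to $F=G_{\tilde f}$, $h$ and $z_0=(x_0,0)$. The output satisfies
$$\tfrac12R\le\|(x,\lambda)\|\le R,\qquad\|G_f(x,\lambda)\|\le C,\qquad|h(x)|\ge1/C .$$
Since $|h(x)|\le C\|x\|^e$, we get $\|x\|\ge1/C$, and hence $\|g(x)\|\ge1/C$. Therefore $\|x\|\le C\|x\|^d$ and
$$|\lambda|\le\frac{\|f(x)\|+C}{\|g(x)\|}\le C\|x\|^d.$$
It follows that $\|x\|^d\ge R/C$.

On the ball of radius $2R$, both $h$ and $G_f$ have Lipschitz constant at most $CR^{nd}$. So we may round $(x,\lambda)$ to the stated length, at the cost of enlarging the constants. ∎

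### 4.2 Eigenpairs of a nearby tensor

*Proof of Theorem 1.2.* (1) Start with $f^{(0)}=f$. Suppose that $j<k_0$, that $\|f^{(j)}-f\|\le j\varepsilon/k_0$, and that $f^{(j)}$ has the exact eigenpairs $(v_1,\lambda_1),\dots,(v_j,\lambda_j)$.

The forms of degree $d-1$ make up a space of dimension $k_0$. By linear algebra we find one, $h$, which vanishes at $v_1,\dots,v_j$ and whose largest coefficient has modulus $1$. Apply Proposition 4.2 to $f^{(j)}$ and $h$, and let $x_i$ be a coordinate of $x$ of largest modulus. Put
$$f^{(j+1)}(X)=f^{(j)}(X)-\frac{h(X)\,X_i}{h(x)\,x_i}\,G_{f^{(j)}}(x,\lambda).$$
The old eigenpairs are preserved, and $(x,\lambda)$ is a new one. The correction has norm at most $C/\|x\|$. This is at most $\varepsilon/k_0$ for a suitable $R$ with $\log R\le N^{O(1)}\log(1/\varepsilon)$.

The form $h$ is a linear functional on $\operatorname{Sym}^{d-1}\mathbb C^n$. It vanishes on each $v_a^{\otimes(d-1)}$ but not on $x^{\otimes(d-1)}$. This proves linear independence.

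The same $R$ serves in every round. So all eigenpairs, and hence all forms $h$, have length bounded by one fixed polynomial. The update is affine in $f^{(j)}$, so the length of $f^{(j)}$ grows only additively.

(2) Apply Proposition 4.2 with $h=X_1$, and choose $i$ as before. Put $w=x/x_i$, $\xi=\lambda x_i^{\ell-d}$ and $a=G_f(w,\xi)$. Then $\|a\|\le C/R$. The form
$$S(X)=X_i^d\,a^TX-\tfrac d{d+1}(a^Tw)X_i^{d+1}$$
satisfies $\nabla S(w)=a$. So $f'=f-\nabla S$ is as required when $R\ge C/\varepsilon$. ∎

### 4.3 The algorithm Deflate

To go beyond $k_0$ we use forms of higher degree that vanish with multiplicity. Assume for now that
$$k\le\Big(\frac{d+1}2\Big)^{n-1}.\tag{4.1}$$
Let $r$ be the least positive integer with $(\frac{d+1}2)^r\ge k$. Then $r\le n-1$.

**Lemma 4.3.** *Let $w_1,\dots,w_j$ be nonzero rational vectors with $j<k$. In time polynomial in $N$, $k$ and their length, one can find a form $h$ of degree $rd-1$, whose largest coefficient has modulus $1$, such that*
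$$|h(x)|\le C\|x\|^{rd-1}\,d_{\mathbb P}(x,w_a)^r\qquad(x\ne0,\ 1\le a\le j).$$

*Proof.* We seek $h$ in the variables $X_1,\dots,X_{r+1}$ only. We require all its derivatives of order $r-1$ to vanish at every $w_a$. This imposes $\binom{2r-1}r$ linear conditions per point on $\binom{rd-1+r}r$ unknowns. The ratio of these numbers is
$$\prod_{i=1}^r\frac{rd-1+i}{r-1+i}\ge\Big(\frac{d+1}2\Big)^r>j,$$
so there is a nonzero solution. The number of unknowns is at most
$$(3(d+1))^r\le\Big(\frac{d+1}2\Big)^{6r}\le(kd)^6.$$
By Euler's identity, all derivatives of $h$ of order less than $r$ vanish on the line $\mathbb Cw_a$. Taylor's formula at the point of this line closest to $x$ gives the estimate. ∎

**Proposition 4.4.** *Assume (4.1), $\|f\|\le1$ and $0<\gamma,\eta\le\frac12$. Let $v_1,\dots,v_j$, with $j<k$, be eigenvectors provided by Lemma 3.1(2) for this $\gamma$. One can find a rational normalized pair $(w,\xi)$ with*
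$$\operatorname{res}\le\eta\qquad\text{and}\qquad d_{\mathbb P}(w,v_a)>\gamma/C_0\quad(1\le a\le j).$$
*The precision to which the $v_a$ are needed, the length of the output and the running time are polynomial in $N$, $k$, $\log(1/\gamma)$ and $\log(1/\eta)$.*

*Proof.* For an integer $R$ to be chosen, take rational $w_a$ with $d_{\mathbb P}(w_a,v_a)\le(2R)^{-d}$. Let $h$ be given by Lemma 4.3, and let $(x,\lambda)$ be given by Proposition 4.2. Normalize it as in the proof of Theorem 1.2(2). Then $\operatorname{res}\le C/R$.

Suppose that $d_{\mathbb P}(x,v_a)\le\gamma/C_0$ for some $a$. By (3.1) and $\|x\|\le2R$, we have $d_{\mathbb P}(x,w_a)\le C/(\gamma\|x\|^d)$. Consequently
$$\frac1{C_1}\le|h(x)|\le C\,\|x\|^{rd-1}\big(\gamma\|x\|^d\big)^{-r}=\frac C{\gamma^r\|x\|}.$$
Together with $\|x\|^d\ge R/C_1$, this gives $R\le C\gamma^{-nd}$. So it suffices to choose $R>C\gamma^{-nd}\eta^{-1}$. ∎

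The algorithm needs a test that accepts when $\sigma\ge2\gamma$ and rejects when $\sigma<\gamma$. Such a test takes polynomial time: approximate $J$ by a rational matrix $\tilde J$, and check whether $\tilde J^*\tilde J-2\gamma^2I$ is positive definite.

> **Algorithm Deflate.** For $\gamma=2^{-1},2^{-2},2^{-3},\dots$ do the following.
>
> 1. Put $\eta=(\gamma/(4C_0))^2$, and start with an empty list.
> 2. Apply Proposition 4.4 to the current list, obtaining $(w,\xi)$.
> 3. Test $\sigma$. If the test rejects, pass to the next $\gamma$.
> 4. Append the eigenvector given by Lemma 3.1(2). If the list has fewer than $k$ entries, go to step 2.
> 5. Refine the $k$ eigenvectors to accuracy $\varepsilon$ and halt.

*Proof of Theorem 1.1.* Assume (4.1) first. The eigenvector appended in step 4 is within $C_0\eta/\gamma<\gamma/C_0$ of $w$. Hence it differs from all earlier ones, and the output is correct whenever the algorithm halts.

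If the test rejects, Lemma 3.1(1) gives $\operatorname{dist}(f,\Sigma)\le3C_0\gamma$. So the algorithm halts at the latest for the first $\gamma<1/(3C_0\operatorname{cond}(f))$. Each value of $\gamma$ takes at most $k$ rounds, and the time bound follows.

If (4.1) fails, then $d^{n-1}\le k^2$, because $d\le(\frac{d+1}2)^2$. Thus $d^{O(n)}$ is polynomial in $k$ and $N$. For each $\gamma$ we replace steps 2–4 by the following procedure.

- Round $f$ to $\tilde f$ with error $\eta/C$.
- In each chart $x_i=1$, apply Theorem 2.1 to $\|G_{\tilde f}\|^2$, with radius at least $C$ and error at most $\eta/C$.
- Test the listed normalized pairs. Accept those with $\operatorname{res}\le\eta/2$ and $\sigma\ge2\gamma$, and accept none with $\operatorname{res}>\eta$ or $\sigma<\gamma$.
- Apply Lemma 3.1(2) to the accepted pairs, and remove repetitions using the separation $\gamma/C_0$. Go to step 5 if $k$ eigenvectors remain, and to the next $\gamma$ otherwise.

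The output is again always correct. Suppose $\gamma\le1/(4C_0\operatorname{cond}(f))$. Then $\tilde f\notin\Sigma$. By Lemma 3.1 applied to $\tilde f$, its $\mathcal D$ eigenvectors are more than $\gamma/C_0$ apart. Each of them gives a listed normalized pair with $\operatorname{res}\le\eta/2$, and this pair has $\sigma\ge3\gamma$ by Lemma 3.1(1). The resulting eigenvector of $f$ is within $\gamma/(8C_0)$ of that of $\tilde f$. So all $\mathcal D$ eigenvectors are found. ∎

*Proof of Corollary 1.3.* (1) Proposition 3.2 gives
$$\operatorname{Prob}\{\log\operatorname{cond}(f)\ge u\}\le C\beta e^{-u/2}\qquad(u\ge0).$$
Hence each fixed moment of $\log\operatorname{cond}(f)$ is polynomial in $N$ and $\log\beta$. The uniform distribution on the ball has density at most $C$. Projecting it to the sphere does not increase $\operatorname{cond}$, because $\Sigma$ is a cone.

(2) Take the basis of $L$ consisting of monomial maps, or of gradients of monomials. Add to $f$ a linear combination of this basis. Choose the real and imaginary parts of its coefficients independently and uniformly in $[0,2^{-b}]$, where $2^{-b}\approx\varepsilon/C$. Then (1) applies with $\log\beta\le N^{O(1)}\log(1/\varepsilon)$.

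We generate the random digits only as they are requested. When the algorithm halts, we set all remaining digits to zero. This defines a rational $f'$ on which the same run is valid, so the output is correct for $f'$. ∎

### 4.4 Singular vector tuples and proper maps

*Proof of Theorem 1.4.* We may assume $A\ne0$. Write $x=(x_1,\dots,x_p)$ for the concatenation of the $p$ arguments. Let $x^0$ be a tuple of standard basis vectors with $A(x^0)\ne0$, and put $a=\frac12|A(x^0)|$. Let $\partial$ be the partial derivative for one nonzero coordinate of $x^0$. Apply Theorem 4.1 to
$$F(x,\lambda)=\nabla A(x)-\lambda x,\qquad h=\lambda\,\partial A(x),\qquad z_0=(x^0,1).$$
The output satisfies $\|F\|\le2\sqrt p+1\le2p$ and $|h|\ge a$.

Put $Y=|\lambda|\|x\|$. Bounding $|\partial A(x)|$ first by $Y+2p$ and then by $\|x\|^{p-1}$, we get
$$a\le|\lambda|(Y+2p),\qquad a\le Y\|x\|^{p-2}.$$
The first inequality gives $\|x\|\le Y(Y+2p)/a$. Since $p\ge3$, the second gives $|\lambda|\le\max\{Y,Y^2/a\}$. Hence $R/2\le2(Y+2p)^2/a$, that is, $Y\ge\frac12\sqrt{aR}-2p$.

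Suppose that $x_1$ is the longest block, and let $\nabla_i$ denote the gradient in the $i$-th block. For every $i$,
$$\prod_{j\ne i}\|x_j\|\ \ge\ \prod_{j\ne1}\|x_j\|\ \ge\ \|\nabla_1A(x)\|\ \ge\ \frac Y{\sqrt p}-2p .$$
For $R=(p/\varepsilon)^{O(1)}/a$ the right side exceeds $2p/\varepsilon$. Then no block vanishes. Dividing $\|\nabla_iA(x)-\lambda x_i\|\le2p$ by $\prod_{j\ne i}\|x_j\|$ gives the assertion. ∎

Theorem 4.1 does not require homogeneity, as one more consequence shows.

**Corollary 4.5.** *Let $P:\mathbb C^n\to\mathbb C^n$ have size at most $s$. Suppose an integer $R_0$ is given with $\|P(x)\|>2\|P(0)\|+2$ whenever $\|x\|\ge R_0$. Then a point with $\|P(x)\|\le\varepsilon$ can be found deterministically, with a number of bit operations and evaluations polynomial in $s$, $\log R_0$ and $\log(1/\varepsilon)$.*

*Proof.* Take $F(x,t)=tP(x)$, $h=t$ and $z_0=(0,1)$. The output has $|t|\ge\frac12$ and $|t|\|P(x)\|\le\|P(0)\|+1$. So $\|x\|<R_0$, and therefore $|t|\ge R/2-R_0$. Choose $R\ge2R_0+2(\|P(0)\|+1)/\varepsilon$. ∎

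For example, consider the complex additive inverse eigenvalue problem [12]. Given a rational matrix $B$, one seeks $x$ such that $B+\operatorname{diag}(x)$ has a prescribed rational characteristic polynomial. Let $P(x)$ be the difference of the coefficient vectors. A bound on $P(x)$ bounds the eigenvalues, and Gershgorin's theorem then bounds $x$. This gives an $R_0$ of polynomial length, so the coefficients can be matched to within $\varepsilon$ in polynomial time.

## 5 Auxiliary results

In Sections 5 and 6 we work in the setting of Theorem 4.1. Logarithms are natural.

### 5.1 The flow and its exit time

We first arrange that $DF(z_0)$ has full rank. Replace $F(z)$ by $F(z)+\theta z'$, where $z'$ consists of the first $m-1$ coordinates of $z$. The leading minor of the new derivative at $z_0$ is a monic polynomial of degree $m-1$ in $\theta$. So it is nonzero for some $\theta\in2^{-3s-2}\{0,\dots,m-1\}$. On the ball of radius $R$, this replacement changes $F(z)-F(z_0)$ by at most $2^{-s-1}$.

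Let $W(z)\in\mathbb C^m$ be the vector of signed maximal minors of $DF(z)$. Then $DF(z)W(z)=0$, and $\|W(z)\|$ is the product of the singular values of $DF(z)$.

Let $\mathbb B$ be the open ball of radius $R$. Choose an integer $b=s^{O(1)}$, with $b\ge\max\{s,3\}$, so that $\Lambda=e^b$ has the following properties:

- $R\le\Lambda$, $\|W(z_0)\|\ge1/\Lambda$ and $|h(z_0)|\ge1/\Lambda$;
- on $\overline{\mathbb B}$, the maps $F,W,h$ and their first two derivatives have norm at most $\Lambda$;
- for $z\in\overline{\mathbb B}$ and $u\perp W(z)$,
$$\|DF(z)u\|\ge\|W(z)\|\,\|u\|/\Lambda.\tag{5.1}$$

The lower bounds at $z_0$ are possible because these values are nonzero and rational of polynomial length. Inequality (5.1) holds once $\Lambda\ge\|DF(z)\|^{m-2}$.

Let $\varphi_z(\tau)$ solve $\varphi'=W(\varphi)$, $\varphi(0)=z$, in complex time. The map $F$ is constant along $\varphi_z$. For $z\in\mathbb B$ define the *exit time*
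$$T(z)=\sup\{\rho:\ \varphi_z\text{ is holomorphic on }\mathbb D_\rho\text{ with values in }\mathbb B\}.$$

**Lemma 5.1.** *Let $z\in\mathbb B$ with $W(z)\ne0$. Then*
$$\frac{R-\|z\|}\Lambda\le T(z)\le\frac R{\|W(z)\|}.$$
*The map $\varphi_z$ extends holomorphically past the closed disc of radius $T(z)$. There is $\tau^*$ with $|\tau^*|=T(z)$ and $\|\varphi_z(\tau^*)\|=R$, and*
$$T(\varphi_z(\tau))\le|\tau^*-\tau|\qquad(|\tau|<T(z)).\tag{5.2}$$

*Proof.* The upper bound is Cauchy's estimate for $\varphi_z'(0)=W(z)$. Solutions starting in $\overline{\mathbb B}$ exist on discs of a uniform radius, which gives the extension. Maximality of $T(z)$ then gives $\tau^*$. Integrating along $[0,\tau^*]$ gives the lower bound. Finally, the solution starting at $\varphi_z(\tau)$ reaches the sphere along the segment $[0,\tau^*-\tau]$, which proves (5.2). ∎

### 5.2 A shadowing estimate

Call $z$ *regular* if $\|z\|\le\frac78R$ and $\|W(z)\|\ge2^{-30b^2}$. For Sections 5 and 6 put
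$$\delta=\frac1{10^7b^2},\qquad Q=\frac{2^{30b^2}}\delta,\qquad\Omega=6\exp\Big(\frac{8(\log Q)^2}\delta\Big),\qquad\eta=\Omega^{-9}.$$
Note that $\Lambda\le Q$, that $9Q^4\le\Omega$, and that $\log(1/\eta)=O(b^6)$.

The exit time may be exponentially large. Gronwall's inequality alone would then let errors grow doubly exponentially. The first integrals prevent this.

**Lemma 5.2.** *Let $z$ be regular. Let $q:\mathbb D_\rho\to\mathbb B$ be holomorphic, with $\|q(0)-z\|\le\eta$ and $\|q'-W(q)\|\le\eta$ on $\mathbb D_\rho$. Then $T(z)>(1-\delta)\rho$.*

*Proof.* Put $V=W\circ q$. Then $\|V(0)\|\ge2/Q$ and $\|q'(0)\|\ge1/Q$. Cauchy's estimate gives $\rho\le RQ\le Q^2$.

*Step 1: we show that $\|V(\tau_1)\|\ge2/\Omega$ whenever $|\tau_1|\le(1-\delta)\rho$.*

We have $\|V'\|\le\Lambda(\|V\|+\eta)$. By Gronwall's inequality,
$$\|V\|\le a:=e\,(\|V(\tau_1)\|+\eta)$$
on the open disc about $\tau_1$ of radius $\min\{1/\Lambda,\delta\rho\}$. This radius is at least $\rho Q^{-3}$.

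Put $\zeta_1=\tau_1/\rho$ and
$$U(\zeta)=V\Big(\rho\,\frac{\zeta+\zeta_1}{1+\bar\zeta_1\zeta}\Big).$$
The fraction differs from $\zeta_1$ by at most $2|\zeta|$. So $\|U\|\le a$ for $|\zeta|\le Q^{-4}$. Also $\|U\|\le\Lambda$ on the unit disc, and $U(-\zeta_1)=V(0)$. Hadamard's three circles theorem gives
$$Q^{-2}\le\frac{\|V(0)\|}\Lambda\le\Big(\frac a\Lambda\Big)^{\vartheta},\qquad\vartheta=\frac{-\log(1-\delta)}{4\log Q}\ge\frac\delta{4\log Q}.$$
Hence $a\ge6/\Omega$, and the claim follows.

*Step 2: we compare $q$ with the flow.*

Suppose that $T(z)\le(1-\delta)\rho$. Put $\omega=\tau^*/|\tau^*|$. For real $t\in[0,T(z)]$ let
$$E(t)=q(\omega t)-\varphi_z(\omega t).$$
Consider an interval $[0,t_1]$ on which $\|E\|\le\sqrt\eta$. Below, $W$, $DW$ and $DF$ are evaluated at $\varphi_z(\omega t)$. By Step 1, $\|W\|\ge1/\Omega$ on this interval. Write
$$E=\alpha W+E^\perp,\qquad\alpha=\langle E,W\rangle/\|W\|^2 .$$

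Since $(F\circ q)'=DF(q)(q'-W(q))$, we have $\|F(q)-F(z)\|\le\Lambda(1+\rho)\eta$. As $F(\varphi_z)=F(z)$, Taylor's formula gives $\|DF\,E\|\le\Lambda(2+\rho)\eta$. Now $DF\,E=DF\,E^\perp$, so (5.1) yields
$$\|E^\perp\|\le\Lambda^2\Omega(2+\rho)\eta\le\Omega^2\eta .$$

Next we bound $\alpha$. With dots denoting derivatives in $t$, we have $\dot W=\omega\,DW\,W$ and $\|\dot E-\omega\,DW\,E\|\le2\Lambda\eta$. Thus
$$\|\dot E-\alpha\dot W\|\le\Lambda\|E^\perp\|+2\Lambda\eta.$$
Differentiating $\alpha\|W\|^2=\langle E,W\rangle$ gives
$$\dot\alpha\,\|W\|^2=\langle\dot E-\alpha\dot W,W\rangle+\langle E^\perp,\dot W\rangle .$$
Therefore $|\dot\alpha|\le\Omega(2\Lambda\|E^\perp\|+2\Lambda\eta)\le4\Lambda\Omega^3\eta$. Since $|\alpha(0)|\le\Omega\eta$, we obtain on $[0,t_1]$
$$\|E\|\le\Lambda|\alpha|+\|E^\perp\|\le(\Lambda\Omega+4\Lambda^2\rho\,\Omega^3+\Omega^2)\eta\le\Omega^4\eta<\sqrt\eta .$$

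By continuity, $\|E\|\le\sqrt\eta$ holds on all of $[0,T(z)]$. Hence $\|q(\tau^*)\|\ge R-\sqrt\eta$. But (2.1) with $a=\frac9{10}$ gives $\|q(\tau^*)\|\le R(1-\delta/20)$. This is a contradiction. ∎

Let $z,z'$ be regular with $\|z-z'\|\le\eta$. Applying the lemma with $q=\varphi_{z'}$, and then exchanging the two points, gives
$$|\log T(z)-\log T(z')|\le2\delta.\tag{5.3}$$

### 5.3 Computing the exit time

**Lemma 5.3.** *Let $z$ be a regular rational point. One can compute $\log T(z)$ to within $5\delta$, and a polynomial within $2^{-B}$ of $\varphi_z$ on $|\tau|\le T(z)/2$. The time is polynomial in $b$, $B$ and the length of $z$.*

*Proof.* Write $T=T(z)$ and $\varphi_z(\tau)=\sum a_j\tau^j$. We have $T\ge R/(8\Lambda)$, and Cauchy's estimate gives $\|a_j\|\le RT^{-j}$.

The vector $(j+1)a_{j+1}$ is the coefficient of $\tau^j$ in $W(a_0+\dots+a_j\tau^j)$. It can be obtained from evaluations of $F$ by univariate interpolation and determinants. Moreover, $j!\,a_j$ is the value at $z$ of the polynomial map obtained by differentiating the identity $j$ times along $W$. The degree of that map and the logarithm of its common denominator are at most $js^{O(1)}$. Hence the Taylor polynomial $q$ of degree $K$ is computable exactly, in time polynomial in $K$, $s$ and the length of $z$. Taking $K\ge B+\log_2R$ proves the second assertion.

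Let $T_K$ be the largest radius with $q(\mathbb D_{T_K})\subset\mathbb B$. We claim that a suitable $K=b^{O(1)}$ gives
$$(1-\delta)T\le T_K\le(1-\delta)^{-2}\,T.\tag{5.4}$$

On $\mathbb D_{(1-\delta)T}$ we have $\|q-\varphi_z\|\le R(1-\delta)^K/\delta$, while $\|\varphi_z\|\le R(1-\delta/16)$ by (2.1). This gives the left inequality for large enough $K$. In particular $T_K\ge R/(16\Lambda)$.

On $\mathbb D_{T_K}$, Cauchy's estimates for the coefficients of $q$ give $\|q'\|\le K^2R/T_K$. So $\|q'-W(q)\|\le17K^2\Lambda$ there. This difference vanishes to order $K$ at $0$. By Schwarz's lemma, on $\mathbb D_{(1-\delta)T_K}$ it is at most
$$17K^2\Lambda(1-\delta)^K.$$
This is at most $\eta$ for a large enough $K=b^{O(1)}$. Lemma 5.2 now gives the right inequality in (5.4).

It remains to find $\log T_K$ to within $\delta$. We use bisection between $R/(16\Lambda)$ and $2^{30b^2}R$. For rational $\rho$, we have $\rho<T_K$ if and only if $\|q\|^2<R^2$ on the circle $|\tau|=\rho$. After a rational parametrization of the circle, Sturm's theorem decides this in polynomial time. ∎

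## 6 Complexity analysis

### 6.1 The potential

For $\|z\|\le\frac78R$ define
$$y(z)=\max\{0,\ 20b^2-\log T(z)\},\qquad\kappa=\frac1{500b^3},$$
$$\Phi(z)=8b\log|h(z)|+\log\|W(z)\|+\kappa\,y(z)^2 .$$
The first term of $\Phi$ keeps $h$ large, and the second keeps $z$ away from singular points. The third is strictly convex in $y$, which will force progress.

Lemma 5.1 gives $T(z)\ge e^{-2b}$. Hence $y\le21b^2$ and $0\le\kappa y^2\le b$. It follows that
$$\Phi(z)-\Phi(z_0)\le16b^2+3b\le17b^2.\tag{6.1}$$

Now suppose that $\Phi(z)\ge\Phi(z_0)$. Bounding two of the three terms from above gives, in turn, $8b\log|h(z)/h(z_0)|\ge-3b$ and $\log\|W(z)\|\ge-16b^2-2b$. Together with Lemma 5.1 we obtain
$$|h(z)|\ge\tfrac12|h(z_0)|,\qquad\|W(z)\|\ge e^{-18b^2},\qquad y(z)\ge b^2.\tag{6.2}$$
In particular, such a point $z$ is regular.

**Lemma 6.1.** *Suppose that $\|z\|\le R/2$ and $\Phi(z)\ge\Phi(z_0)$. Let $\frac13T(z)\le\rho\le\frac12T(z)$, let $M=200b^2$, and put $\tau_j=\rho e^{2\pi ij/M}$. Then $\|\varphi_z(\tau_j)\|\le\frac45R$ for all $j$, and*
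$$\max_{1\le j\le M}\Phi(\varphi_z(\tau_j))\ge\Phi(z)+\Gamma,\qquad\Gamma:=\frac\kappa{2000}.$$

*Proof.* The norm bound is (2.1) with $a=\theta=\frac12$.

Write $T=T(z)$, $y=y(z)$ and $\nu(\tau)=-\log|1-\tau/\tau^*|$. For $|\tau|\le T/2$ we have $\nu(\tau)>-1$. So (5.2) and (6.2) give
$$y(\varphi_z(\tau))\ge y+\nu(\tau)\ge0.$$
Consider the function
$$\chi(\tau)=\Big(\frac{h(\varphi_z(\tau))}{h(z)}\Big)^{8b}\ \frac{\langle W(\varphi_z(\tau)),W(z)\rangle}{\|W(z)\|^2}\ \Big(1-\frac\tau{\tau^*}\Big)^{-2\kappa y},$$
where the last factor is the principal branch. It is holomorphic on $\mathbb D_T$, and $\chi(0)=1$. Expanding $(y+\nu)^2$ shows that
$$\Phi(\varphi_z(\tau))-\Phi(z)\ge\log|\chi(\tau)|+\kappa\,\nu(\tau)^2\qquad(|\tau|\le T/2).\tag{6.3}$$

By (6.2) and $2\kappa y\le1$, on $|\tau|\le\frac34T$ we have
$$|\chi|\le(2e^{2b})^{8b}\cdot e^{b+18b^2}\cdot4\le e^{40b^2}.$$
Averaging over the $\tau_j$ removes every Taylor term whose index is not a multiple of $M$. By Cauchy's estimates,
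$$\Big|\frac1M\sum_j\chi(\tau_j)-1\Big|\le2e^{40b^2}\Big(\frac23\Big)^M\le\frac\kappa{10^4}.$$

Since $M$ is even, at least half of the $\tau_j$ satisfy $\operatorname{Re}(\tau_j/\tau^*)\le0$. For these, $|1-\tau_j/\tau^*|^2\ge\frac{10}9$, and hence $\nu(\tau_j)^2\ge\frac1{400}$.

Let $\Delta=\max_j\Phi(\varphi_z(\tau_j))-\Phi(z)$. By (6.3), $|\chi(\tau_j)|\le e^{\Delta-\kappa\nu(\tau_j)^2}$. Therefore
$$1-\frac\kappa{10^4}\le\frac1M\sum_j|\chi(\tau_j)|\le e^\Delta\,\frac{1+e^{-\kappa/400}}2\le e^\Delta\Big(1-\frac\kappa{1000}\Big).$$
This gives $\Delta\ge\kappa/2000$. ∎

### 6.2 Analysis of the algorithm Escape

Fix a precision $B=b^{O(1)}$ that is large enough for the estimates below.

> **Algorithm Escape.** Put $z=z_0$. While $\|z\|<R/2$, do the following.
>
> 1. Compute a rational $\rho$ between $T(z)/3$ and $T(z)/2$.
> 2. Compute dyadic points within $2^{-B}$ of the $M$ points $\varphi_z(\tau_j)$, with $O(B)$ bits per coordinate.
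> 3. Discard the points that are not regular or at which $h$ vanishes.
> 4. Evaluate $\Phi$ at the remaining points to within $\Gamma/8$. Replace $z$ by the point with the largest computed value.
>
> Return $z$.

*Proof of Theorem 4.1.* We show by induction that each iteration increases $\Phi$ by at least $\Gamma/2$. Assume that the current point satisfies $\Phi(z)\ge\Phi(z_0)$.

Then $z$ is regular, so Lemma 5.3 carries out steps 1 and 2 in polynomial time. It also carries out step 4. Indeed, an error of $5\delta$ in $\log T$ changes $\kappa y^2$ by at most $215b^2\delta\kappa<\Gamma/16$, and the other two terms of $\Phi$ are logarithms of exactly known numbers.

Let $z^*=\varphi_z(\tau_j)$ be the point provided by Lemma 6.1. It satisfies (6.2) and $\|z^*\|\le\frac45R$. For $B$ large, its rounding is regular, lies within $\eta$ of $z^*$, and is not discarded. The rounding changes the first two terms of $\Phi$ by at most $\Gamma/8$ in total, because $h$ and $W$ are $\Lambda$-Lipschitz and bounded below by (6.2). By (5.3), it changes the third term by at most $\Gamma/8$. So the point selected in step 4 increases $\Phi$ by at least
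$$\Gamma-\tfrac14\Gamma-2\cdot\tfrac18\Gamma=\tfrac12\Gamma .$$

By (6.1), there are at most $34b^2/\Gamma=O(b^5)$ iterations. All iterates have the same precision, so the total cost is polynomial in $s$.

The output satisfies $R/2\le\|z\|\le R$, and (6.2) gives $|h(z)|\ge\frac12|h(z_0)|$. The flow preserves $F$, and each rounding changes $F$ by at most $\Lambda2^{-B}$. For $B$ large, the total change is at most $2^{-s-1}$. Adding the error from Section 5.1 completes the proof. ∎

## 7 Proof of Proposition 3.2

Let $f\in L$ with $\|f\|\le1$ lie within $t$ of some $f_0\in\Sigma$. Choose a non-simple eigenpair $(v,\lambda)$ of $f_0$ with $v_i=1=\|v\|_\infty$. Choose a nonzero kernel vector $(u,\alpha)$ of its matrix $J$, so that $u_i=0$. Since $g(v)\ne0$, we have $u\ne0$, and we may arrange $u_j=1=\|u\|_\infty$ for some $j\ne i$. Then $|\lambda|,|\alpha|\le C$, and
$$\|f(v)-\lambda g(v)\|\le Ct,\qquad\|Df(v)u-\lambda Dg(v)u-\alpha g(v)\|\le Ct.\tag{7.1}$$

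For fixed $i$ and $j$, the tuple $(v,u,\lambda,\alpha)$ has $2n-1$ free complex coordinates. Round them to the square grid of mesh $t$. This preserves (7.1) with a larger $C$, and there are at most $Ct^{-(4n-2)}$ grid points. For each grid point we bound the volume of the set of $f$ in the unit ball that satisfy (7.1).

Let $Y_1,\dots,Y_n$ be coordinates for the basis consisting of $v$, $u$ and the standard basis vectors with indices other than $i,j$. This basis has determinant $\pm1$ and bounded entries. So passing to coefficients in the variables $Y$ distorts norms and volumes on $L$ by at most a factor $C$.

*The case $L=\mathcal H^n$.* By (7.1), the coefficients of $Y_1^d$ and $Y_1^{d-1}Y_2$ in the $n$ components of $f$ lie in discs of radius $Ct$. These are $2n$ coefficients, so each grid point contributes volume at most $Ct^{4n}$. The total is at most $Ct^2$.

*The symmetric case with $\ell=1$.* Write $f=\nabla S$. Now (7.1) confines the coefficients in $S$ of the $2n-1$ monomials
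$$Y_1^dY_a\ \ (1\le a\le n),\qquad Y_1^{d-1}Y_2Y_a\ \ (2\le a\le n)$$
to discs of radius $Ct$. So each grid point contributes at most $Ct^{4n-2}$.

Symmetry of $Df(v)$ and Euler's identity give $v^TDf(v)u=d\,u^Tf(v)$. Hence a grid point contributes only if
$$|\alpha\,v^Tv-(d-1)\lambda\,u^Tv|\le Ct .$$
We count these grid points in two cases.

- If $|v^Tv|\ge\sqrt t$, the other coordinates confine $\alpha$ to a disc of radius $C\sqrt t$.
- If $|v^Tv|<\sqrt t$, the other coordinates confine $v_j$ to two discs of radius $t^{1/4}$.

In either case one coordinate has at most $Ct^{-3/2}$ possible grid values instead of $Ct^{-2}$. So at most $C\sqrt t\cdot t^{-(4n-2)}$ grid points contribute, and the total volume is at most $C\sqrt t$. ∎
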